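\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}

\title{A Preconditioned Quantum Interior Point Method Solves Smoothed Sparse Linear Optimization Problems in Subquadratic Time}
\author{Claude}
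\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An iteration of a Quantum Interior Point Method (QIPM) usually costs the dimension times the condition number of a Newton system. Wu, Yang and Terlaky used an estimate of the optimal partition to reduce this condition number from $\cO(1/\mu^2)$ to $\cO(1/\mu)$, where $\mu$ is the central path parameter. We remove condition numbers from the running time altogether when the cost and right-hand-side vectors contain independent noise. The constraint matrix $A$ is arbitrary and is not perturbed. For a problem with $N$ variables and constraints, our QIPM reaches high accuracy and identifies the optimal partition in expected time $\tO(\sqrt N\,\nnz(A)+N^{1.5}W)$, where $1/W$ is the relative noise level. This includes all classical work, and is $\tO(N^{1.5})$ for sparse problems with constant noise. We also prove that, at a constant noise level, every classical matrix-free algorithm needs $\Omega(N)$ matrix-vector products, whereas the QIPM uses $\tO(\sqrt N)$.
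\end{abstract}

\section{Introduction}

Interior Point Methods (IPMs) solve a Linear Optimization (LO) problem with $N$ variables and constraints through $\tO(\sqrt N)$ Newton systems. The fastest classical IPMs for general problems run in matrix multiplication time \cite{CLS,JKZ}, which is at least quadratic in $N$. Sparsity is not known to break the quadratic barrier. Even for one sparse, polynomially conditioned linear system, the best classical bound is $\tO(N^2)$ \cite{Kelner}.

Quantum IPMs (QIPMs), introduced by Kerenidis and Prakash \cite{KP}, prepare each Newton direction with a Quantum Linear System Algorithm (QLSA) \cite{HHL,CGJ} and read it out by tomography. The cost of the first step is proportional to the condition number, and the second step multiplies it by $N$. Much of the later work aims to control the condition number. Wu, Yang and Terlaky \cite{WYT} adapted the partition-based preconditioner of Chai and Toh \cite{CT} and lowered it from $\cO(1/\mu^2)$ to $\cO(1/\mu)$, where $\mu$ is the central path parameter. Their query bound grows as $N^{3.5}\epsilon^{-6}\kappa(A)^5$, times powers of other parameters.

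Iterative refinement has been used to improve the dependence on the accuracy $\epsilon$ \cite{MFT,MWACT}, although the growth of the refined solutions can be an obstacle \cite{GN}. The best bound stated in this line of work is $\tO(N^{1.5}\kappa_0)$ quantum queries and $\cO(N^2)$ classical operations, both multiplied by the input length, where $\kappa_0$ is the condition number of the initial Newton matrix \cite{MWSYT}. All these bounds contain a condition number, and their total cost is at least quadratic. The QIPM of Apers and Gribling \cite{AG} has no condition number, but gives a speed-up only for very tall matrices.

Smoothed analysis \cite{ST} is a standard way to eliminate condition numbers. The smoothed analyses of IPMs in \cite{STterm,DST} perturb every entry of $A$, which destroys sparsity. Perturbing only the vectors avoids this problem. Such models have been used in discrete optimization \cite{BV} and for the simplex method \cite{BBHK}.

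In this work, $A$ is arbitrary, and the entries of $b$ and $c$ are independent with densities at most $\phi$. Let $R$ bound the range of the primal and dual variables, let $\alpha$ be the normalization of the block-encoding of $A$, and put $W=\max\{1,\alpha R\phi\}$. We prove three results.
\begin{enumerate}
\item After a diagonal preconditioning based on an estimated partition, the inverse singular values of the Newton matrix have expected \emph{sum} $\tO(NW)$. For each $\mu$, its condition number is $\cO(NW)$ with probability $0.99$ (Theorem~\ref{thm:spec}).
\item A QIPM with this preconditioner takes expected time $\tO(\sqrt N\nnz(A)+N^{1.5}W)$, with polylogarithmic dependence on $1/\epsilon$ (Theorem~\ref{thm:main}). It also finds the optimal partition (Corollary~\ref{cor:exact}).
\item For a distribution with $W=\cO(1)$, every classical algorithm that accesses $A$ through matrix-vector products needs $\Omega(N)$ of them to reach high accuracy (Theorem~\ref{thm:lower}).
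\end{enumerate}
To our knowledge, no classical or quantum algorithm was known to solve these sparse problems to high accuracy in subquadratic time.

The first result is the key. It resembles the estimates of Wegner \cite{Wegner} and Minami \cite{Minami} for random Schr\"odinger operators. Those estimates need independent diagonal entries, whereas each diagonal entry of a Newton matrix depends on all the data. We use the monotonicity of the solution map instead, in the spirit of the isolation lemma \cite{MVV,BV}. To exploit the estimate we need a linear solver whose cost is the sum of the inverse singular values. We assemble it from randomized Hadamard sketches \cite{AC,TroppH}, embeddings of size equal to the effective dimension \cite{CNW}, and iterative refinement for QLSAs \cite{HMANT}. We prove its guarantee in full but claim no priority for this subroutine. The lower bound uses the Gaussian conditioning method of \cite{SER,BHSW}; see \cite{DEM,WF} for related bounds for linear systems and matrix games.

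\section{Preliminaries}

This section fixes the notation and the input model, and then analyzes the inexact Newton step that our algorithm uses.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|M\|_*=\sum_i\sigma_i(M)$ for the nuclear norm. Recall that $\|M_1M_2\|_*\le\|M_1\|_F\|M_2\|_F$. The condition number is $\kappa(M)=\|M\|\|M^{-1}\|$. The submatrix with rows $\cI$ and columns $\cJ$ is $M_{\cI\cJ}$, the all-one vector is $e$, and $t_+=\max\{t,0\}$. The notation $\tO$ hides polylogarithmic factors.

\subsection{Smoothed LO Problems}

\begin{definition}[Bounded LO problem]
Let $A\in\R^{m\times n}$, $b\in\R^m$, $c\in\R^n$ and $N=n+m$. Given cubes $X=x^0+[-R,R]^n$ and $Y=y^0+[-R,R]^m$, the bounded LO problem is
\begin{equation}\label{BLO}\tag{BLO}
\min_{x\in X}\max_{y\in Y}\ \cL(x,y),\qquad \cL(x,y)=c^Tx+y^T(b-Ax).
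\end{equation}
A pair $(x,y)\in X\times Y$ is an $\epsilon$-approximate solution if its duality gap $\max_{y'\in Y}\cL(x,y')-\min_{x'\in X}\cL(x',y)$ is at most $\epsilon$.
\end{definition}

This covers the standard form
\begin{equation}\label{PD}\tag{PD}
\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty\le c\},
\end{equation}
once a bound on the size of an optimal solution is given. Infeasible IPMs, including that of \cite{WYT}, also take such a bound as input.

\begin{lemma}\label{lem:standard}
Let $X=[0,4\omega]^n$ and $Y=[-2\omega,2\omega]^m$. Suppose \eqref{PD} has optimal value ${\rm opt}$ and an optimal pair with $\|(x^*,y^*)\|_\infty\le\omega$. Then $(x^*,y^*)$ solves \eqref{BLO}, and for every $\epsilon$-approximate solution the quantities
\[
\omega\|Ax-b\|_1,\quad \omega\|(A^Ty-c)_+\|_1,\quad |c^Tx-{\rm opt}|,\quad |b^Ty-{\rm opt}|
\]
are at most $\epsilon$.
\end{lemma}
\begin{proof}
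We have $\cL(x^*,y)\le{\rm opt}\le\cL(x,y^*)$ on $X\times Y$, which is the first claim. Let $r_p=\|Ax-b\|_1$ and $r_d=\|(A^Ty-c)_+\|_1$. The same inequalities and the bound on the gap give
\[
{\rm opt}\le c^Tx+\omega r_p\le c^Tx+2\omega r_p\le{\rm opt}+\epsilon,\qquad
{\rm opt}\ge b^Ty-\omega r_d\ge b^Ty-4\omega r_d\ge{\rm opt}-\epsilon.
\]
The four bounds follow.
\end{proof}

For constraints $Ax\ge b$, the same proof applies with $Y=[0,4\omega]^m$ and $r_p=\|(b-Ax)_+\|_1$. We make two assumptions.

\begin{assumption}\label{as:noise}
The matrix $A$ and the cubes are fixed. The entries of $b$ and $c$ are independent, have finite means, and have densities bounded by $\phi$.
\end{assumption}

\begin{assumption}\label{as:access}
We can multiply vectors by $A$ and $A^T$ classically. We can also query a block-encoding of $A$ with normalization $\alpha\ge\|A\|$, that is, a unitary on $\cO(\log N)$ qubits with upper left block $A/\alpha$, together with its inverse and controlled versions.
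\end{assumption}

For example, $b$ and $c$ may be arbitrary vectors plus Gaussian noise of standard deviation $1/\phi$. As in \cite{WYT}, we use exact classical arithmetic and a quantum RAM (QRAM) that is written classically. An \emph{operation} is a gate, a QRAM access or an arithmetic operation. After $\tO(N)$ operations of preprocessing, a vector in $\R^N$ can be prepared as a state, and a diagonal contraction can be block-encoded, with $\tO(1)$ operations. After $\tO(N+\nnz(A))$ operations, a query to $A$ with
\begin{equation}\label{eq:alpha}
\alpha=\Big(\max_i\sum_j|A_{ij}|\cdot\max_j\sum_i|A_{ij}|\Big)^{1/2}
\end{equation}
takes $\tO(1)$ operations \cite{CGJ,GSLW}. The precision of these circuits affects only logarithmic factors, so we treat them as exact.

We now normalize the problem. Let
\[
z=\frac1R\begin{bmatrix}x-x^0\\y-y^0\end{bmatrix},\qquad
Q=\frac1\alpha\begin{bmatrix}0&-A^T\\A&0\end{bmatrix},\qquad
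q=\frac1{\alpha R}\begin{bmatrix}c-A^Ty^0\\Ax^0-b\end{bmatrix},\qquad w=Qz+q.
\]
Then $Q^T=-Q$ and $\|Q\|\le1$. The entries of $q$ are independent, with densities bounded by
\[
W=\max\{1,\alpha R\phi\}.
\]
The duality gap equals $\alpha R^2\Gap(z)$, where
\[
\Gap(z)=\max_{z'\in[-1,1]^N}w^T(z-z').
\]
We call $z\in[-1,1]^N$ a solution if $\Gap(z)=0$. We put $\hat\epsilon=\epsilon/(\alpha R^2)$ and assume $\hat\epsilon\le1$.

\subsection{An Inexact Infeasible IPM for Bounded LO Problems}

Let $\Psi(z)=\sum_i\psi(z_i)$ with $\psi(t)=-\ln(1-t^2)$, and let $H(z)=\nabla^2\Psi(z)$. Direct calculation gives $\psi''\ge2$ and $(\psi')^2\le\psi''$. The local norms are $\|h\|_z=\|H(z)^{1/2}h\|$ and $\|h\|_z^*=\|H(z)^{-1/2}h\|$. For $z\in(-1,1)^N$ and $\mu>0$, define
\[
g(z,\mu)=\frac{Qz+q}{\mu}+\nabla\Psi(z),\qquad \delta(z,\mu)=\|g(z,\mu)\|_z^*.
\]
The operator $Q+\mu\nabla\Psi$ is maximal monotone and strongly monotone. Hence $g(\cdot,\mu)$ has a unique zero $z(\mu)$, and these zeros form the central path. Its points need not be feasible for \eqref{PD}. The Newton system is the augmented system
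\begin{equation}\label{AS}\tag{AS}
K(z,\mu)\,\Delta z=-\mu\, g(z,\mu),\qquad K(z,\mu)=\mu H(z)+Q.
\end{equation}

\begin{lemma}\label{lem:ipm}
Let $\theta=1/(20\sqrt N)$, $z\in(-1,1)^N$ and $g=g(z,\mu)$.
\begin{enumerate}
\item[(i)] If $\delta(z,\mu)\le1/10$, then $\Gap(z)\le2N\mu$ and $\delta(z,\mu/(1+\theta))\le1/6$.
\item[(ii)] If $\delta(z,\mu)\le1/6$, then $\frac12H(z(\mu))\preceq H(z)\preceq2H(z(\mu))$.
\item[(iii)] If $\delta(z,\mu)\le1/6$ and $K(z,\mu)\Delta z=\mu(f-g)$ with $\|f\|_z^*\le1/60$, then $z+\Delta z\in(-1,1)^N$ and $\delta(z+\Delta z,\mu)\le1/10$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $t=z_i$. We have $\psi'(t)=\frac1{1-t}-\frac1{1+t}$ and $|g_i|\le\frac1{10}\big(\frac1{1-t}+\frac1{1+t}\big)$. So $-w_i/\mu=\psi'(t)-g_i$ lies between $-\frac{1.1}{1+t}$ and $\frac{1.1}{1-t}$. Thus $w_i(t-t')\le1.1\mu$ for all $t'\in[-1,1]$, which bounds the gap. Next, $g(z,\mu/(1+\theta))=(1+\theta)g-\theta\nabla\Psi(z)$ has local norm at most $0.105+\theta\sqrt N<1/6$.

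(ii) Let $h=z(\mu)-z$ and $a=\|h\|_z$. Since $h^TQh=0$, Lemma~\ref{lem:sc} gives
\[
\frac{a^2}{1+a}\le h^T\big(\nabla\Psi(z+h)-\nabla\Psi(z)\big)=-h^Tg\le\frac a6.
\]
So $a\le1/5$, and the Hessian bound of Lemma~\ref{lem:sc} applies.

(iii) Let $a=\|\Delta z\|_z$. Then $a^2=\Delta z^T(f-g)$, so $a\le11/60$. Moreover,
\[
g(z+\Delta z,\mu)=f+\nabla\Psi(z+\Delta z)-\nabla\Psi(z)-H(z)\Delta z.
\]
By Lemma~\ref{lem:sc}, $\delta(z+\Delta z,\mu)\le\frac1{1-a}\big(\frac1{60}+\frac{a^2}{1-a}\big)<\frac1{10}$.
\end{proof}

\section{Preconditioned Quantum Interior Point Method}

We first describe the preconditioner and the algorithm. We then bound the singular values of the preconditioned system, show how a quantum computer can use this bound, and derive the total complexity.

\subsection{A Diagonal Preconditioner from the Estimated Partition}

Let $D=\mu H(z)$. Near optimality, $D_{ii}$ is small for variables strictly between their bounds and large for variables at a bound. Following \cite{CT,WYT}, we treat the two groups differently.

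\begin{definition}\label{def:part}
Index $i$ belongs to the first group if $D_{ii}\le1$, and to the second group otherwise. The diagonal matrix $F$ has $F_{ii}=1$ on the first group and $F_{ii}=D_{ii}$ on the second.
\end{definition}

With $\Delta z=F^{-1/2}v$, system \eqref{AS} becomes
\begin{equation}\label{PAS}\tag{P-AS}
Mv=r,\qquad M=M(z,\mu)=F^{-1}D+F^{-1/2}QF^{-1/2},\qquad r=-\mu F^{-1/2}g(z,\mu).
\end{equation}
The matrices $F^{-1}D$ and $F^{-1/2}$ are diagonal contractions. Hence $\|M\|\le2$, and $M$ has a block-encoding with normalization $2$ that uses $\cO(1)$ queries to $A$ \cite{GSLW}. No inner matrix inversion is needed. The method is stated as Algorithm~\ref{alg:main}.

\begin{algorithm}
\caption{Preconditioned QIPM}\label{alg:main}
\begin{algorithmic}[1]
\State Let $\mu_k=(1+\theta)^{-k}$ for $k\in\mathbb Z$, where $\theta=1/(20\sqrt N)$.
\State $z\gets0$, and $k\gets$ the largest integer with $\mu_k\ge10\max\{1,\|q\|\}$.
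\While{$2N\mu_k>\hat\epsilon$}
\State $k\gets k+1$.
\State Partition the indices by Definition~\ref{def:part} and form \eqref{PAS} at $(z,\mu_k)$.
\State Find $v$ with $\|Mv-r\|\le\frac1{10}\min\{1,\sqrt{\mu_k}\}\|r\|$ by Lemma~\ref{lem:solver}.
\State $z\gets z+F^{-1/2}v$.
\EndWhile
\State \textbf{return} $(x,y)=(x^0,y^0)+Rz$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:correct}
Every system in Algorithm~\ref{alg:main} is formed at a point with $\delta(z,\mu_k)\le1/6$. The output is an $\epsilon$-approximate solution.
\end{lemma}
\begin{proof}
Initially $\delta(0,\mu_k)=\|q\|/(\sqrt2\mu_k)\le1/10$. By Lemma~\ref{lem:ipm}(i) and (iii), it suffices to show that the error $f=F^{1/2}(Mv-r)/\mu$ satisfies $\|f\|_z^*\le\delta(z,\mu)/10$. Since $D\succeq2\mu I$,
\[
\|f\|_z^*=\mu^{-1/2}\|D^{-1/2}F^{1/2}(Mv-r)\|\le\mu^{-1/2}\max\{1,\mu^{-1/2}\}\|Mv-r\|\le\frac{\|r\|}{10\sqrt\mu}.
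\]
Finally, $\|r\|=\sqrt\mu\,\|F^{-1/2}D^{1/2}H(z)^{-1/2}g\|\le\sqrt\mu\,\delta(z,\mu)$.
\end{proof}

\subsection{Singular Value Analysis}

Fix $\mu>0$. In this subsection, $K=K(z(\mu),\mu)$ and $D=\mu H(z(\mu))$ are evaluated at the exact central point, so they are functions of the random vector $q$. Since $K+K^T=2D$,
\begin{equation}\label{eq:sym}
\tfrac12(K^{-1}+K^{-T})=K^{-1}DK^{-T}=K^{-T}DK^{-1}\succ0,\qquad \sigma_{\min}(K)\ge2\mu.
\end{equation}
The matrix $-K^{-1}$ is the derivative of the central point with respect to $q$. That point stays in a cube, so the derivative cannot be large very often. The next lemma makes this precise.

\begin{lemma}\label{lem:minor}
For every $\cS\subseteq\{1,\dots,N\}$, the minor $\det (K^{-1})_{\cS\cS}$ is positive, and its expectation is at most $(2W)^{|\cS|}$.
\end{lemma}
\begin{proof}
A real matrix with positive definite symmetric part has positive determinant, so the first claim follows from \eqref{eq:sym}. Fix the entries of $q$ outside $\cS$, and consider the map from $q_\cS$ to the entries $z_\cS$ of the central point. By the implicit function theorem it is smooth, with Jacobian $-(K^{-1})_{\cS\cS}$.

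This map is injective. Indeed, if $q\ne q'$ agree outside $\cS$, then their central points $z,z'$ are different, and
\[
(q_\cS-q'_\cS)^T(z_\cS-z'_\cS)=(q-q')^T(z-z')=-\mu\big(\nabla\Psi(z)-\nabla\Psi(z')\big)^T(z-z')<0.
\]
Its image lies in $(-1,1)^\cS$, so a change of variables gives
\[
\int\det(K^{-1})_{\cS\cS}\,dq_\cS\le2^{|\cS|}.
\]
The conditional density of $q_\cS$ is at most $W^{|\cS|}$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:count}
Let $\nu(\tau)$ be the number of singular values of $K$ that are at most $\tau$. For every $\tau>0$,
\[
\E\,2^{\nu(\tau)/2}\le(1+2W\tau)^N\qquad\text{and}\qquad \E\,\nu(\tau)\le6NW\tau.
\]
\end{lemma}
\begin{proof}
Let $T=\tau K^{-1}$. By \eqref{eq:sym}, $(I+T)^T(I+T)\succeq I+T^TT$. Taking determinants,
\[
\det(I+T)\ge\prod_i\Big(1+\frac{\tau^2}{\sigma_i(K)^2}\Big)^{1/2}\ge2^{\nu(\tau)/2}.
\]
On the other hand, Lemma~\ref{lem:minor} gives
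\[
\E\det(I+T)=\sum_\cS\tau^{|\cS|}\,\E\det(K^{-1})_{\cS\cS}\le(1+2W\tau)^N.
\]
By Jensen's inequality, $\E\,\nu(\tau)\le4NW\tau/\ln2\le6NW\tau$.
\end{proof}

The iterates are not exactly central, and they depend on $q$ in a complicated way. We therefore need a deterministic bound that covers the whole neighborhood.

\begin{lemma}\label{lem:transfer}
Every $z$ with $\delta(z,\mu)\le1/6$ satisfies
\[
\|M(z,\mu)^{-1}\|_*\le8\|K^{-1}\|_*+2N,\qquad \|M(z,\mu)^{-1}\|\le8\|K^{-1}\|+2.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:sym}, and because $D^{-1/2}KD^{-1/2}$ is the identity plus a skew-symmetric matrix,
\begin{equation}\label{eq:three}
\|K^{-1}D^{1/2}\|_F^2=\|D^{1/2}K^{-1}\|_F^2=\tr K^{-1}\le\|K^{-1}\|_*,\qquad \|D^{1/2}K^{-1}D^{1/2}\|\le1.
\end{equation}
The same relations hold for $\tilde D=\mu H(z)$ and $\tilde K=\tilde D+Q$. By Lemma~\ref{lem:ipm}(ii), $\tilde D-D=D^{1/2}ED^{1/2}$ with $\|E\|\le1$, and $\|D^{1/2}\tilde K^{-1}D^{1/2}\|\le2$. Applying the resolvent identity twice,
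\[
\tilde K^{-1}=K^{-1}+K^{-1}D^{1/2}\big[-E+ED^{1/2}\tilde K^{-1}D^{1/2}E\big]D^{1/2}K^{-1}.
\]
The bracket has norm at most $3$. So \eqref{eq:three} gives $\|\tilde K^{-1}\|_*\le4\|K^{-1}\|_*$.

Let $\Pi_1,\Pi_2$ be the coordinate projections onto the two groups at $z$. Then $F^{1/2}=\Pi_1+\Pi_2\tilde D^{1/2}$. Expanding $M^{-1}=F^{1/2}\tilde K^{-1}F^{1/2}$ into four terms and using \eqref{eq:three} for $\tilde K$,
\[
\|M^{-1}\|_*\le\|\tilde K^{-1}\|_*+2\sqrt{N\|\tilde K^{-1}\|_*}+N\le2\|\tilde K^{-1}\|_*+2N.
\]
This proves the first bound. By \eqref{eq:sym} we also have $\|K^{-1}D^{1/2}\|^2=\|D^{1/2}K^{-1}\|^2\le\|K^{-1}\|$. The same two steps in the spectral norm, with $1$ in place of $N$, prove the second bound.
\end{proof}

\begin{theorem}\label{thm:spec}
Under Assumption~\ref{as:noise}, for every matrix $A$, every $\mu>0$ and every $\zeta\in(0,1)$,
\[
\E\sup_{z}\|M(z,\mu)^{-1}\|_*\le10N+48NW\Big(\ln\frac1{2\mu}\Big)_+,\qquad
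\Pr\Big[\sup_z\kappa(M(z,\mu))>\frac{100NW}\zeta\Big]\le\zeta,
\]
where the suprema are over all $z$ with $\delta(z,\mu)\le1/6$.
\end{theorem}
\begin{proof}
If $2\mu\ge1$, then $\|K^{-1}\|_*\le N$ by \eqref{eq:sym}. Otherwise,
\[
\|K^{-1}\|_*\le N+\int_{2\mu}^1\frac{\nu(\tau)}{\tau^2}\,d\tau,
\]
which has expectation at most $N+6NW\ln\frac1{2\mu}$ by Lemma~\ref{lem:count}. Taking $\tau=\zeta/(6NW)$ in that lemma shows that $\|K^{-1}\|\le6NW/\zeta$ with probability at least $1-\zeta$. Both claims now follow from Lemma~\ref{lem:transfer} and $\|M\|\le2$.
\end{proof}

The condition number bound does not depend on $\mu$, on $\kappa(A)$, or on the conditioning of the bases of $A$. It is not sufficient for a speed-up, since a QLSA followed by full tomography would still cost about $N^2$ per iteration. The speed-up comes from the first bound.

\subsection{Solving \eqref{PAS} with QLSAs}

The idea is to read the solution in stages. Once we know some random linear measurements of the solution, we append them to the system as equations, which raises its smallest singular values. At each stage the number of measurements doubles and the cost of a QLSA call halves.

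In this subsection, $M\in\R^{N\times N}$ is any nonsingular matrix with a block-encoding of normalization $2$. After padding with an identity block, we may assume $N=2^L$ with $L\ge1$. Let $v^*=M^{-1}r$. The procedure takes a parameter $\zeta\in(0,1)$ and two guesses $S\ge N$ and $Z>0$. We call the guesses \emph{valid} if $S\ge\|M^{-1}\|_*$ and $Z\ge\|v^*\|$. For $\ell=0,\dots,L$, put
\[
\xi=\frac1{4L},\qquad \Lambda=\ln\frac{2N^2}\zeta,\qquad \tau_\ell=\frac{2^\ell}S,\qquad p_\ell=\min\Big\{1,\frac{3\Lambda^22^\ell}{\xi^2N}\Big\},\qquad
\|v\|_{(\ell)}^2=\|v\|^2+\frac{\|Mv\|^2}{\tau_\ell^2}.
\]
Note that $\tau_\ell\le p_\ell\le1$, $p_L=1$ and $\|v\|_{(\ell+1)}\le\|v\|_{(\ell)}$.

Let $U$ be the orthogonal Walsh--Hadamard matrix with its columns multiplied by independent random signs. For $\ell\ge1$, let $P_\ell$ be diagonal with independent Bernoulli$(p_\ell)$ entries, and put $\Omega_\ell=p_\ell^{-1/2}P_\ell U$. Put $\Omega_0=0$, and note that $\Omega_L=U$.

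\begin{lemma}\label{lem:sketch}
If the guesses are valid, then with probability at least $1-3L\zeta$, for all $\ell=1,\dots,L$ and all $v\in\R^N$,
\begin{equation}\label{eq:sketch}
\big|\|\Omega_\ell v\|^2-\|v\|^2\big|\le\xi\|v\|_{(\ell)}^2,\qquad \|\Omega_\ell v^*\|^2\le Z^2/\zeta.
\end{equation}
\end{lemma}
\begin{proof}
Fix $\ell$. Both claims are trivial if $p_\ell=1$, so assume $p_\ell<1$. The second claim fails with probability at most $\zeta$, because $\E\|\Omega_\ell v^*\|^2=\|v^*\|^2$.

Let $G=(I+M^TM/\tau_\ell^2)^{-1/2}$. The first claim says that $\|G(\Omega_\ell^T\Omega_\ell-I)G\|\le\xi$. We have $\|G\|\le1$ and
\[
\|G\|_F^2=\sum_i\frac{\tau_\ell^2}{\tau_\ell^2+\sigma_i(M)^2}\le\frac{\tau_\ell}2\|M^{-1}\|_*\le2^{\ell-1}.
\]
Let $G_j$ be column $j$ of $G$. By Hoeffding's inequality, with probability at least $1-\zeta$ we have $(UG)_{ij}^2\le2\Lambda\|G_j\|^2/N$ for all $i,j$. Then every row $u_i^T$ of $UG$ satisfies $\|u_i\|^2\le\Lambda2^\ell/N$. Given such a $U$, the matrix
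\[
G(\Omega_\ell^T\Omega_\ell-I)G=\sum_i\big((P_\ell)_{ii}/p_\ell-1\big)u_iu_i^T
\]
is a sum of independent centered matrices. Their norms, and the norm of their total variance, are at most $\Lambda2^\ell/(Np_\ell)=\xi^2/(3\Lambda)$. By Lemma~\ref{lem:bern}, the sum has norm above $\xi$ with probability at most $2N\exp(-\Lambda)\le\zeta$.
\end{proof}

We compute estimates $t_\ell$ of $\Omega_\ell v^*$, starting from $t_0=0$. Let $\varepsilon_\ell=\|t_\ell-\Omega_\ell v^*\|$.

\begin{lemma}\label{lem:level}
Let $0\le\ell<L$ and $d=\tr P_{\ell+1}$. From $t_\ell$ one can compute a vector $t_{\ell+1}$ with $(d/\tau_\ell+N)\poly(\log S,1/\zeta)$ queries to $M$ and operations, such that the following holds. If the guesses are valid, \eqref{eq:sketch} holds and $\varepsilon_\ell\le Z/2$, then with probability at least $1-2\zeta$,
\[
\varepsilon_{\ell+1}\le(1+2\xi)\varepsilon_\ell+\xi Z.
\]
\end{lemma}
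\begin{proof}
If $d=0$, take $t_{\ell+1}=0$. Otherwise, let $\Omega=\Omega_{\ell+1}$ and
\[
B=\begin{bmatrix}M/\tau_\ell\\\Omega_\ell\end{bmatrix},\qquad
\bar v=\arg\min_v\left\|Bv-\begin{bmatrix}r/\tau_\ell\\t_\ell\end{bmatrix}\right\|,\qquad \bar t=\Omega\bar v.
\]
We show that $\bar t$ is close to $\Omega v^*$, and then estimate $\bar t$ without reading out $\bar v$.

\emph{Step 1: the error of $\bar t$.} For $\ell\ge1$, \eqref{eq:sketch} gives $\|Bv\|^2\ge(1-\xi)\|v\|_{(\ell)}^2$. For $\ell=0$, the bound $\sigma_{\min}(M)\ge\tau_0$ gives $\|Bv\|^2\ge\frac12\|v\|_{(0)}^2$, and $\bar v=v^*$. In all cases, $\|\Omega v\|^2\le(1+\xi)\|v\|_{(\ell)}^2$.

The least squares residual at $v^*$ has norm $\varepsilon_\ell$. So both the optimal residual and $B(\bar v-v^*)$ have norm at most $\varepsilon_\ell$. Therefore
\begin{equation}\label{eq:prop}
\|\bar v-v^*\|\le Z,\qquad \|\bar t-\Omega v^*\|\le\sqrt{\tfrac{1+\xi}{1-\xi}}\,\varepsilon_\ell\le(1+2\xi)\varepsilon_\ell,\qquad \|\bar t\|\le2Z/\sqrt\zeta.
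\end{equation}

\emph{Step 2: a linear system that contains $\bar t$.} Let $\beta=Zd^{-1/2}P_{\ell+1}e$. For $u=(v,a^+,a^-,a_0)\in\R^{3N+1}$, define
\[
Cu=(Bv,\ a^+-\Omega v,\ a^-+\Omega v,\ a_0),\qquad h=(r/\tau_\ell,\ t_\ell,\ \beta,\ \beta,\ Z).
\]
The minimizer of $\|Cu-h\|$ is $\bar u=(\bar v,\beta+\bar t,\beta-\bar t,Z)$, and $\rho=h-C\bar u$ has norm at most $Z/2$. Together they solve
\[
T\begin{bmatrix}\rho\\\bar u\end{bmatrix}=\begin{bmatrix}h\\0\end{bmatrix},\qquad T=\begin{bmatrix}I&C\\C^T&0\end{bmatrix}.
\]
If $\|Cu\|\le1$, then $\|v\|_{(\ell)}\le\sqrt2$ and $\|\Omega v\|\le2$, so $\|a^\pm\|\le3$ and $\|u\|\le5$. Thus every singular value $\sigma$ of $C$ is at least $1/5$. The eigenvalues of $T$ are $1$ and $(1\pm\sqrt{1+4\sigma^2})/2$, so $\|T^{-1}\|\le30$.

The matrix $\Omega_\ell$ is $p_\ell^{-1/2}\le1/\tau_\ell$ times a product of Hadamard gates and diagonal contractions, and similarly for $\Omega$. Since $T$ has a constant number of blocks, it has a block-encoding with normalization $\cO(1/\tau_\ell)$ that uses $\cO(1)$ queries to $M$. By Lemma~\ref{lem:qlsa}, a copy of the state proportional to $(\rho,\bar u)$ costs $\tO(1/\tau_\ell)$.

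\emph{Step 3: the readout.} Let $\pi$ be the distribution obtained by measuring this state in the computational basis. Let $\pi^\pm$ and $\pi_0$ be its parts on the coordinates $a^\pm$ and $a_0$. By \eqref{eq:prop}, $\|(\rho,\bar u)\|^2\le16Z^2/\zeta$, so $\pi_0\ge\zeta/16$. Expanding the squares $(\beta_i\pm\bar t_i)^2$ gives
\[
\bar t=\frac{Z\sqrt d}4\cdot\frac{\pi^+-\pi^-}{\pi_0}.
\]
Let $\gamma=\xi\zeta^{3/2}/(80\sqrt d)$, and measure $J=\lceil1/(\zeta\gamma^2)\rceil=\cO(d\xi^{-2}\zeta^{-4})$ copies. The empirical distribution $\hat\pi$ satisfies $\E\|\hat\pi-\pi\|^2\le1/J$. So $\|\hat\pi-\pi\|\le\gamma\le\pi_0/2$ with probability at least $1-\zeta$. Define $t_{\ell+1}$ by the displayed formula with $\hat\pi$ in place of $\pi$, or as $0$ if $\hat\pi_0=0$. On that event,
\[
\|t_{\ell+1}-\bar t\|\le\frac{2\gamma}{\pi_0}\Big(\frac{Z\sqrt d}2+\|\bar t\|\Big)\le80\gamma Z\sqrt d\,\zeta^{-3/2}=\xi Z.
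\]
Preparing each copy to trace distance $\zeta/J$ adds at most $\zeta$ to the failure probability. With \eqref{eq:prop}, this proves the error bound. Each QLSA call is stopped after the time allowed for valid guesses, so the cost bound always holds.
\end{proof}

\begin{lemma}\label{lem:solver}
Let $\eta\in(0,1)$ and $S^*=\max\{N,\|M^{-1}\|_*\}$. Without knowing $S^*$, one can find $v$ with $\|Mv-r\|\le\eta\|r\|$. The expected cost is $S^*\poly\log(S^*/\eta)$ queries to $M$ and operations, and $\poly\log(S^*/\eta)$ classical products with $M$.
\end{lemma}
\begin{proof}
Assume $r\ne0$. Apply Lemma~\ref{lem:level} for $\ell=0,\dots,L-1$. If the guesses are valid, then with probability at least $1-5L\zeta$, induction gives
\[
\varepsilon_\ell\le\frac Z2\big((1+2\xi)^\ell-1\big)\le\frac Z2\big(\exp(1/2)-1\big)<\frac Z2.
\]
Since $\Omega_L=U$, the vector $U^Tt_L$ is then within $Z/2$ of $v^*$. Since $\E\tr P_{\ell+1}\le6\Lambda^2\xi^{-2}S\tau_\ell$, the expected cost of this halving step is $S\poly(\log S,1/\zeta)$.

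Now try $S=N,2N,4N,\dots$. In each trial, put $k_S=\lceil\log_2(2S/\eta)\rceil$, $\zeta=1/(50Lk_S)$, $v=0$ and $Z=S\|r\|$. Repeat the following $k_S$ times: compute $r-Mv$ classically, apply the halving step to it with fresh randomness, add the result to $v$, and halve $Z$. At the end of the trial, stop if $\|Mv-r\|\le\eta\|r\|$.

If $S\ge S^*$, then with probability at least $9/10$ the trial ends with $\|v-M^{-1}r\|\le\eta\|r\|/2$, and so passes the test. The cost of a trial doubles with $S$, up to logarithmic factors. Beyond $S^*$, the probability of reaching each further trial falls by a factor of at least ten. Summing over the trials gives the claim.
\end{proof}

\subsection{Smoothed Complexity}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:noise} and~\ref{as:access}, for every matrix $A$, Algorithm~\ref{alg:main} returns an $\epsilon$-approximate solution of \eqref{BLO}. In expectation over $b$, $c$ and its own randomness, it uses
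\[
\tO(\sqrt N)\ \text{classical products with $A$ and $A^T$},\qquad \tO(N^{1.5}W)\ \text{quantum queries and other operations}.
\]
The hidden factors are polylogarithmic in $N$, $1/\hat\epsilon$ and $2+\E\|q\|$. If $A$ is given by its nonzero entries and $\alpha$ is as in \eqref{eq:alpha}, the expected total time is
\[
\tO\big(\sqrt N\,\nnz(A)+N^{1.5}W\big).
\]
\end{theorem}
\begin{proof}
Correctness is Lemma~\ref{lem:correct}. By Lemma~\ref{lem:transfer} and \eqref{eq:sym}, the matrix in iteration $k$ always satisfies
\begin{equation}\label{eq:det}
\|M^{-1}\|_*\le4N/\mu_k+2N.
\end{equation}
There are $\cO(\sqrt N\log(2+\|q\|))$ iterations with $\mu_k\ge1$. By Lemma~\ref{lem:solver}, each has expected cost $\tO(N)$ and uses $\tO(1)$ products in expectation. Jensen's inequality bounds their expected number.

The other values $\mu_k$ lie in $[\hat\epsilon/(4N),1)$. They form a set of size $\cO(\sqrt N\log(N/\hat\epsilon))$ that does not depend on $q$. Fix one of them, and condition on $q$ and on the earlier iterations. By Lemma~\ref{lem:solver} and \eqref{eq:det}, the iteration uses in expectation $\poly\log(N/\hat\epsilon)$ products and
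\[
\Big(N+\sup_{\delta(z,\mu_k)\le1/6}\|M(z,\mu_k)^{-1}\|_*\Big)\poly\log(N/\hat\epsilon)
\]
queries and operations. By Theorem~\ref{thm:spec}, the expectation of this quantity over $q$ is $\tO(NW)$. Summing over $k$ completes the proof.
\end{proof}

For \eqref{PD}, one fixes $\omega$ in advance, so that $W=\max\{1,2\alpha\omega\phi\}$. The time bound always holds, and Lemma~\ref{lem:standard} applies whenever an optimal pair of norm at most $\omega$ exists.

As an example, consider the covering problem $\min\{c^Tx:Ax\ge b,\ x\ge0\}$. Let $A$ be any $0/1$ matrix with between $1$ and $s$ nonzeros in each row and column, and let $b$ and $c$ have entries in $[0,1]$. Then $\omega=1$ and $\alpha=s$ are valid, and the expected time is $\tO(N^{1.5}s\phi)$. More generally, when $\nnz(A)=\tO(N)$ the time is subquadratic as long as $W\le N^{1/2-\Omega(1)}$. These are smoothed bounds, while those of \cite{WYT,MWSYT,JKZ} are stated for the worst case.

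\subsection{Identifying the Optimal Partition}

For a solution $z^*$, let $w^*=Qz^*+q$, let $\cB=\{i:w_i^*=0\}$, and let $\cN$ be its complement. The optimal partition is the sign pattern of $w^*$. We have
\begin{equation}\label{eq:basis}
z_\cN^*=-{\rm sign}(w_\cN^*),\qquad Q_{\cB\cB}z_\cB^*=-q_\cB-Q_{\cB\cN}z_\cN^*.
\end{equation}

\begin{lemma}\label{lem:round}
Almost surely the solution $z^*$ is unique, $Q_{\cB\cB}$ is nonsingular, and $|z_i^*|<1$ for $i\in\cB$. Let $\zeta\in(0,1)$, $\gamma=\zeta/(4NW)$ and $\hat\epsilon\le\zeta^4/(10^4N^4W^3)$. With probability at least $1-\zeta$, the following holds for every $z\in[-1,1]^N$ with $\Gap(z)\le\hat\epsilon$: rounding to zero the entries of $Qz+q$ of magnitude at most $\gamma/2$ gives the sign pattern of $w^*$.
\end{lemma}
\begin{proof}
There are finitely many choices of $\cB$ and $z_\cN^*$. For each choice, if $Q_{\cB\cB}$ is singular or an entry of $z_\cB^*$ is $\pm1$, then \eqref{eq:basis} confines $q$ to a null set.

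Let $q$ avoid these sets, and let $z'$ be another solution, with $w'=Qz'+q$. The nonnegative numbers $w^{*T}(z'-z^*)$ and $w'^T(z^*-z')$ sum to zero, so both vanish. The first gives $z'_\cN=z^*_\cN$. The second shows that $z^*$ minimizes $w'^Tz$ over the cube, so $w'_\cB=0$. Thus $z'=z^*$ by \eqref{eq:basis}.

Next, fix all entries of $q$ except $q_i$, and let $f(q_i)$ be entry $i$ of some solution. Suppose $\Gap(z)\le\hat\epsilon$ at $q_i$. Adding this inequality to the optimality condition at $q_i+t$ gives
\[
t\big(f(q_i+t)-z_i\big)\le\hat\epsilon\qquad\text{for all }t\in\R.
\]
The case $\hat\epsilon=0$ shows that $f$ is nonincreasing. For $t>0$, both $z_i$ and $z_i^*$ lie in
\[
\big[f(q_i+t)-\hat\epsilon/t,\ f(q_i-t)+\hat\epsilon/t\big].
\]
Since $f$ has total variation at most $2$, this interval has expected length at most $4Wt+2\hat\epsilon/t$. Taking $t=\sqrt{\hat\epsilon/W}$ and summing over $i$,
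\[
\E\sup_{\Gap(z)\le\hat\epsilon}\|z-z^*\|_1\le6N\sqrt{W\hat\epsilon}\le\zeta\gamma/4.
\]
So with probability at least $1-\zeta/2$, all these points satisfy $\|Qz+q-w^*\|_\infty<\gamma/2$.

Finally, if $w_i^*>0$ and $q_i$ increases, then $z^*$ remains a solution and $w_i^*$ increases at unit rate. Hence the values of $q_i$ with $0<w_i^*\le\gamma$ have measure at most $\gamma$, and the same holds for $-\gamma\le w_i^*<0$. So with probability at least $1-2NW\gamma=1-\zeta/2$, every nonzero entry of $w^*$ has magnitude above $\gamma$. The two events together give the claim.
\end{proof}

Taking $\hat\epsilon=\zeta^4/(10^4N^4W^3)$ in Theorem~\ref{thm:main} gives the following.

\begin{corollary}\label{cor:exact}
The optimal partition can be found with probability at least $1-\zeta$ within the bounds of Theorem~\ref{thm:main}, with $W/\zeta$ in place of $1/\hat\epsilon$ in the hidden factors.
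\end{corollary}

Write $\cB=\cJ\cup\cI$, where $\cJ$ indexes columns of $A$ and $\cI$ indexes rows. Then $Q_{\cB\cB}$ is nonsingular exactly when $A_{\cI\cJ}$ is square and nonsingular. In the setting of Lemma~\ref{lem:standard}, $\cI$ contains all rows, and $\cJ$ is the optimal basis of \eqref{PD}.

\section{A Lower Bound for Classical Matrix-Free Methods}

We now show that the quantum queries cannot be dropped. We consider classical algorithms that know $b$ and $c$, have unlimited computing power, and access $A$ only through products with $A$ and $A^T$. This class includes matrix-free first-order methods and IPMs with Krylov solvers.

The proof compares two probabilities. The optimal basis is nearly singular at level $\eta$ with probability of order at most $\eta^2$. A large square submatrix chosen after few products is nearly singular with probability of order at least $\eta$.

\begin{lemma}\label{lem:second}
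Under Assumption~\ref{as:noise}, $\E\|Q_{\cB\cB}^{-1}\|_F^2\le4N^2W^2$.
\end{lemma}
\begin{proof}
Let $T$ be $Q_{\cB\cB}^{-1}$ padded with zeros to size $N\times N$, and let $\mu\to0$. By Lemmas~\ref{lem:ipm}(i) and~\ref{lem:round}, almost surely $z(\mu)\to z^*$. Let $D=\mu H(z(\mu))$. For $i\in\cB$ we have $D_{ii}\to0$. For $i\in\cN$ we have $D_{ii}\ge(Qz(\mu)+q)_i^2/\mu\to\infty$. Block inversion now gives $K(z(\mu),\mu)^{-1}\to T$.

Since $T$ is skew-symmetric, its diagonal is zero, and its principal minor on $\{i,j\}$ is $T_{ij}^2$. Lemma~\ref{lem:minor} and Fatou's lemma give $\E\,T_{ij}^2\le4W^2$.
\end{proof}

In the rest of this section, $m=n$, the entries of $A$ are independent centered Gaussians of variance $1/n$, and $X=Y=[-1,1]^n$. The entries of $b$ and $c$ are independent and uniform on $[-1/30,1/30]$. The primal problem is
\begin{equation}\label{eq:hard}
\min\{c^Tx+\|Ax-b\|_1:\ \|x\|_\infty\le1\}.
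\end{equation}
By Lemma~\ref{lem:gauss}, $\|A\|\le3$ except with exponentially small probability. For each such $A$, our earlier results apply with $\alpha=3$ and $W=45$.

\begin{lemma}\label{lem:large}
With probability $1-\exp(-\Omega(n))$, we have $|\cJ|>n/900$.
\end{lemma}
\begin{proof}
Comparing $x^*$ with $x=0$ in \eqref{eq:hard} gives $\|Ax^*\|_1\le2\|b\|_1+\|c\|_1\le n/10$. Suppose $\|A\|\le3$ and $|\cJ|\le n/900$. Then some $x'\in\{\pm1\}^n$ has $\|x'-x^*\|\le\sqrt n/30$, and therefore $\|Ax'\|_1\le n/5$. For a fixed $x'$, the vector $Ax'$ is standard Gaussian. So this inequality has probability at most $(2\pi)^{-n/2}(2n/5)^n/n!\le0.44^n$. A union bound over the $2^n$ sign vectors completes the proof.
\end{proof}

\begin{theorem}\label{thm:lower}
A randomized classical algorithm that makes at most $n/1000$ products with $A$ and $A^T$ returns an $n^{-21}$-approximate solution of this problem with probability $\cO(1/n)$.
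\end{theorem}
\begin{proof}
By averaging, we may assume that the algorithm is deterministic. Let $n$ be large, so that Lemma~\ref{lem:round} applies with $\zeta=n^{-4}$ and $\hat\epsilon=n^{-21}/3$. Use two more products to compute the gap of the output and the rounded index sets $\hat\cI,\hat\cJ$ of that lemma. The total number of products is $t\le n/1000+2$.

Let $\mathcal E$ be the event that the gap is at most $n^{-21}$ and $|\hat\cI|=|\hat\cJ|>t$. It is determined by $b$, $c$ and the answers. Let $\mathcal F$ be the event that $\|A\|>3$, or that a conclusion of Lemma~\ref{lem:round} or~\ref{lem:large} fails. Then $\Pr[\mathcal F]=\cO(n^{-4})$. Success implies $\mathcal E$ or $\mathcal F$, so it suffices to bound $\Pr[\mathcal E]$.

Condition on $b$, $c$ and the answers, and suppose that $\mathcal E$ holds. Choose a unit vector $v$ supported on $\hat\cJ$ that is orthogonal to every vector multiplied by $A$ and to every answer returned by $A^T$. This is possible because these are $t<|\hat\cJ|$ conditions. In the notation of Lemma~\ref{lem:gauss}, $P'v=v$ and $Av=PAP'v$. So $Av$ is conditionally a centered Gaussian vector with covariance $P/n$, independent of $A(I-vv^T)$.

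Now also condition on $A(I-vv^T)$. Choose a unit vector $u$ supported on $\hat\cI$ such that $u^TAv'=0$ for all $v'\perp v$ supported on $\hat\cJ$. These are $|\hat\cI|-1$ conditions. Then $\sigma_{\min}(A_{\hat\cI\hat\cJ})\le|u^TAv|$, and $u^TAv$ is a centered Gaussian of variance at most $1$. Hence, for $\eta\in(0,1]$,
\[
\Pr\big[\mathcal E\ \text{and}\ \sigma_{\min}(A_{\hat\cI\hat\cJ})\le\eta\big]\ge\frac\eta2\Pr[\mathcal E].
\]
Outside $\mathcal F$, the event on the left implies $(\hat\cI,\hat\cJ)=(\cI,\cJ)$ and $\|Q_{\cB\cB}^{-1}\|\ge3/\eta$. Apply Lemma~\ref{lem:second} and Markov's inequality for each $A$ with $\|A\|\le3$. This gives
\[
\frac\eta2\Pr[\mathcal E]\le\cO(n^2\eta^2)+\cO(n^{-4}).
\]
Taking $\eta=n^{-3}$ completes the proof.
\end{proof}

On these problems a classical matrix-free algorithm must receive $\Omega(n)$ vectors of length $n$, so it takes $\Omega(n^2)$ time. Given a block-encoding with $\alpha=3$, Algorithm~\ref{alg:main} uses $\tO(\sqrt n)$ products, and $\tO(n^{1.5})$ operations and queries on $\cO(\log n)$ qubits. This is an oracle separation. The hard matrices are dense, and Theorem~\ref{thm:lower} does not apply to algorithms that read the entries of a sparse matrix.

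\section{Conclusion}

Noise in $b$ and $c$ alone controls all the small singular values of the preconditioned Newton systems, for every constraint matrix. For sparse problems with constant relative noise, a quantum computer can therefore carry out a full IPM iteration, including readout, in nearly the time of one matrix-vector product. The resulting QIPM finds the optimal partition in $\tO(N^{1.5})$ expected time.

The result assumes QRAM, and we have not optimized its logarithmic factors. It gives no speed-up for general dense matrices, where the classical residuals cost $\tO(N^{2.5})$ in total. It remains open whether polylogarithmically many exact residuals suffice, which would give time $\tO(\nnz(A)+N^{1.5}W)$.

\appendix
\section{Auxiliary Results}

The function $\Psi$ is self-concordant, so the following facts hold \cite[Section 4.1]{Nesterov}.

\begin{lemma}\label{lem:sc}
Let $z\in(-1,1)^N$ and $a=\|h\|_z$. If $z+h\in(-1,1)^N$, then $h^T(\nabla\Psi(z+h)-\nabla\Psi(z))\ge a^2/(1+a)$. If $a<1$, then $z+h\in(-1,1)^N$, and
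\[
(1-a)^2H(z)\preceq H(z+h)\preceq(1-a)^{-2}H(z),\qquad \|\nabla\Psi(z+h)-\nabla\Psi(z)-H(z)h\|_z^*\le\frac{a^2}{1-a}.
\]
\end{lemma}

\begin{lemma}[QLSA \cite{CGJ}]\label{lem:qlsa}
Let a symmetric matrix $T$ of order $\cO(N)$ have a block-encoding on $\cO(\log N)$ qubits with normalization $\alpha_T$, and let $\kappa\ge\max\{2,\alpha_T\|T^{-1}\|\}$. Given a circuit that prepares the state proportional to $h$, one can prepare the state proportional to $T^{-1}h$ to trace distance $\varepsilon$. The cost is $\kappa\poly\log(N\kappa/\varepsilon)$ uses of the two circuits, their inverses and other gates.
\end{lemma}

\begin{lemma}[Special case of the matrix Bernstein inequality \cite{TroppB}]\label{lem:bern}
Let $X_i$ be independent, centered, symmetric $N\times N$ matrices with $\|X_i\|\le a$ and $\|\sum_i\E X_i^2\|\le a$. Then, for $\xi\in(0,1]$,
\[
\Pr\Big[\Big\|\sum_iX_i\Big\|>\xi\Big]\le2N\exp\big(-\xi^2/(3a)\big).
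\]
\end{lemma}

\begin{lemma}\label{lem:gauss}
Let $A\in\R^{n\times n}$ have independent centered Gaussian entries of variance $1/n$. Then $\Pr[\|A\|>3]\le\exp(-n/2)$. Suppose a deterministic algorithm adaptively obtains products $Av_i$ and $A^Tu_j$. Let $P$ and $P'$ project onto the orthogonal complements of the vectors $u_j$ and $v_i$, respectively. Then the answers determine $A-PAP'$. Conditionally on them, $PAP'$ has the law of $PGP'$, where $G$ is an independent copy of $A$.
\end{lemma}
\begin{proof}
The norm bound is in \cite{DS}. The rest follows by induction on the queries. Each query reveals the orthogonal projection of $A$ onto a subspace of $\R^{n\times n}$ that is determined by the earlier answers. Projections of an isotropic Gaussian vector onto orthogonal subspaces are independent.
\end{proof}

\end{document}
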